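# Optimal rates for honest prediction of new species under Poisson–Dirichlet priors with concentration proportional to the sample size

Claude

*Autonomous unpublished manuscript*

## Summary

Given a basic sample of size $n$, we consider prediction intervals for the probability of discovering a new species after $m$ further draws. We call an interval honest if it attains its nominal coverage in every population. We determine, up to constant factors and for all $m$, the smallest expected length of a possibly randomized honest interval under a Poisson–Dirichlet prior with parameters $(\sigma,\theta)$. It is assumed that $\theta/n$ is bounded away from zero and infinity and that $\sigma\ge0$ is bounded away from one. The order $n^{-1/2}$ of Bayesian credible intervals is attainable when $m/n$ stays below $(1+\theta/n)^{1/2}$, and not when it stays above. Past this point the optimal length has an explicit, slower order, and from $m=n\log n$ onwards its order is $(\log n)^{\sigma-1}$. The lower bound comes from a second prior that gives nearly the same law to the basic sample but predicts a different future. The upper bound is attained without knowledge of $(\sigma,\theta)$. The number of new species is treated in the same way when $m$ is proportional to $n$.

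*Some key words:* Bayesian nonparametrics; Discovery probability; Gaussian quadrature; Gibbs-type prior; Honest prediction interval; Species sampling.

## 1. Introduction

An experimenter who has classified $n$ individuals into species, and who contemplates $m$ more draws, would like to predict two quantities: (a) the chance of meeting a new species once these draws have been made; (b) the number of new species that they will contain. Lijoi et al. (2007) gave closed-form Bayesian answers to both questions under Gibbs-type priors. In their genomic application they fitted a two-parameter Poisson–Dirichlet process and found $\theta=741$ for $n=2586$. They reported narrow credible intervals for $m\le n$, with point estimates close to those of Good & Toulmin (1956).

The Bayesian formulae are available for every $m$, and credible intervals have been developed further by Favaro et al. (2009) and Arbel et al. (2017). Contardi et al. (2025) take $\theta$, $n$ and $m$ to be proportional, as the fitted values suggest, and show that the posterior of the number of new species is asymptotically Gaussian with variance of order $n$. We ask how much of this precision is supported by the data and how much is supplied by the prior.

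The frequentist literature describes the least favourable population. Orlitsky et al. (2016) showed that prediction is possible for $m$ up to the order $n\log n$. For $m=tn$ with $t$ fixed, Polyanskiy & Wu (2019) proved that the minimax error in (b), divided by $n$, is $n^{-\min\{1/2,1/(1+t)\}}$ up to logarithmic factors. Eriksson (2026) improved the logarithmic factor in the upper bound and obtained asymptotically calibrated intervals for $t\le1$. Longer horizons can be reached under a power-law assumption (Favaro & Naulet, 2023; Eriksson, 2026). A worst-case lower bound, however, leaves open the possibility of short and valid intervals for samples that resemble those of the Bayesian model.

We therefore require coverage in every population, but measure length under the Poisson–Dirichlet prior. This type of criterion goes back to Pratt (1963); see Hoff (2023) for prediction problems. For $\theta$ proportional to $n$ we find the exact order of the optimal length, logarithmic factors included. The transition away from the parametric rate occurs at

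$$m^*=\{n(n+\theta)\}^{1/2},$$

rather than at the worst-case value $m=n$. Beyond $m^*$ the optimal exponent is strictly better than the worst-case one and strictly worse than the Bayesian one.

Several of our tools have precedents. Two-point lower bounds for the length of honest intervals are used by Low (1997), and Laguerre functions appear in the lower bounds of Polyanskiy & Wu (2019). One-sided bounds for extrapolation in species sampling go back to Harris (1959) and Efron & Thisted (1976). The link between one-sided approximation and Gaussian quadrature is classical (Bojanic & DeVore, 1966). Our contribution is to make these two approaches meet, to within a constant, at the Poisson–Dirichlet prior.

## 2. Gibbs-type priors and honest intervals

Let $X_1,X_2,\ldots$ be independent draws from a discrete distribution $P$ with masses $p_i$. Write $K_n$ for the number of species in the first $n$ draws, and $U_n$ for the total mass of the species absent from them. The two targets are

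$$Z=U_{n+m}\quad(\iota=0),\qquad\qquad Z=(K_{n+m}-K_n)/n\quad(\iota=1),$$

where the index $\iota$ records which one is meant. The discovery estimator of Lijoi et al. (2007) is the posterior mean of $U_{n+m}$.

Fix $\alpha\in(0,1/2)$. An interval $I$, computed from the basic sample $X_1,\ldots,X_n$ and possibly from auxiliary randomization, is *honest* if

$$\mathrm{pr}_P(Z\in I)\ge1-\alpha\quad\text{for every discrete }P .$$

Its length is denoted by $|I|$.

Let $Q$ be the Poisson–Dirichlet prior with parameters $(\sigma,\theta)$ and a nonatomic base measure. It gives to a partition of the basic sample with block sizes $n_1,\ldots,n_j$ the probability

$$\frac{\prod_{i=1}^{j-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}\prod_{i=1}^j(1-\sigma)_{n_i-1}.\tag{1}$$

Under $Q$ the mass of the first species observed is $\mathrm{Be}(1-\sigma,\theta+\sigma)$. Given $l$ observations, $U_l$ is $\mathrm{Be}(\theta+\sigma K_l,\ l-\sigma K_l)$ (Pitman, 1996).

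Put $\beta=\theta/n$ and $t=m/n$. Throughout we fix $\delta\in(0,1)$ and assume that

$$0\le\sigma\le1-\delta,\qquad \delta\le\beta\le1/\delta,\qquad\text{and, if }\iota=1,\quad \delta\le t\le1/\delta .\tag{2}$$

For the discovery probability there is no restriction on $m\ge0$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and $\alpha$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. All statements hold once $n$ exceeds a constant of the same kind.

## 3. The length of honest intervals

Define

$$u=(1+\beta)^{1/2},\qquad a=u\beta^{1/2},\qquad\rho=u-\beta^{1/2},\qquad 
\gamma=\frac{\operatorname{artanh}\{a/(1+\beta+t)\}}{\operatorname{artanh}\{a/(1+\beta)\}} .\tag{3}$$

The exponent $\gamma$ decreases from 1 to 0 as $t$ grows. It equals $1/2$ at $t=u$, that is, at $m=m^*$. Let $k$ be the largest integer with $k^\sigma\rho^{-2k}\le n$, and set

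$$R=(1+t)^{2\sigma-3/2}\Big\{\frac1n\sum_{j=0}^k(j+1)^{1-\sigma-2\iota}\rho^{2j(2\gamma-1)}\Big\}^{1/2}\qquad(t\le\log n),\tag{4}$$

with $R=(\log n)^{\sigma-1}$ for $t>\log n$.

**Proposition 1.** *Assume (2). Every honest interval satisfies $E_Q|I|\ge cR$. Conversely, there is a randomized honest interval, not depending on $(\sigma,\theta)$, such that $E_Q|I|\le CR$ for all $(\sigma,\theta)$ allowed by (2).*

Summing the series in (4) gives, for the discovery probability,

$$R\asymp\begin{cases}
n^{-1/2}, & t\le u-\delta,\\
n^{-1/2}(\log n)^{1-\sigma/2}, & |t-u|\le1/\log n,\\
(1+t)^{2\sigma-3/2}\,n^{-\gamma}(\log n)^{1/2-\sigma(1-\gamma)}, & u+\delta\le t\le\log n,\\
(\log n)^{\sigma-1}, & t\ge\log n .
\end{cases}\tag{5}$$

For the number of new species divided by $n$, it gives $R\asymp n^{-1/2}$ when $t\le u-\delta$, and $R\asymp n^{-\gamma}(\log n)^{-1/2-\sigma(1-\gamma)}$ when $t\ge u+\delta$.

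*Remark* 1. We have $\gamma>1/(1+t)$ for all $t>0$. Indeed, with $x=1/(1+t)$,

$$(1+t)\operatorname{artanh}\frac{a}{1+\beta+t}=\frac12\int_{\beta-a}^{\beta+a}\frac{dr}{1+rx}.$$

The right-hand side is convex in $x$. Its derivative at $x=1$ is $\tanh y-y<0$, where $y=\log(1/\rho)$, so it is decreasing on $[0,1]$. Hence, for each fixed $t>1$, the honest interval of Proposition 1 has expected length under $Q$ smaller by a power of $n$ than the worst-case error of the best point predictor of the number of new species.

The lower bound rests on the following construction.

**Proposition 2.** *Assume (2), and let $0<\eta\le c$. There are a prior $Q'$ on discrete distributions with infinitely many atoms, and numbers $F,F'\ge0$, such that*

(i) *the laws of the basic sample under $Q$ and $Q'$ are within $C(\eta+n^{-1/3})$ in total variation;*

(ii) $E_Q(Z-F)^2\le C/n$ *and* $E_{Q'}(Z-F')^2\le C/n$;

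(iii) $F'-F\ge c\eta R$.

Each prior predicts $Z$ with error of order at most $n^{-1/2}$, and for small $\eta$ the data can hardly tell them apart. Beyond $m^*$, their predictions nevertheless differ by much more than $n^{-1/2}$.

**Corollary 1.** *Let $n\to\infty$ under (2), with $t\ge u+\delta$. Let $J_n$ be intervals based on the basic sample whose endpoints are, under $Q$, within $O_p(n^{-1/2})$ of the posterior mean of $Z$; equal-tailed credible intervals of fixed level are an example. There are priors $Q_n'$ such that the total variation distance in* (i) *tends to zero and $\mathrm{pr}_{Q'_n}(Z\in J_n)\to0$.*

Lijoi et al. (2007) also use their estimator to choose a sample size at which the discovery probability falls below a threshold $\tau$. Consider a rule $M\in\{0,1,\ldots\}\cup\{\infty\}$ based on the basic sample, where $M=\infty$ means that no recommendation is made. Call it *valid* if $\mathrm{pr}_P(M<\infty,\ U_{n+M}>\tau)\le\alpha$ for every discrete $P$.

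**Corollary 2.** *Assume (2). For each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that the following holds for large $n$. If $\tau\le c_\epsilon(\log n)^{\sigma-1}$, every valid rule has $\mathrm{pr}_Q(M<\infty)\le\alpha+\epsilon$. If $\tau\ge C_\epsilon(\log n)^{\sigma-1}$, some valid rule has $\mathrm{pr}_Q(M=\lceil n\log n\rceil)\ge1-\epsilon$.*

*Example* 1: *The Dirichlet process.* For $\sigma=0$ the Bayes estimate of the discovery probability is $D_m=\theta/(\theta+n+m)$, and (3) becomes

$$\gamma=\operatorname{artanh}(D_m/D_0^{1/2})\big/\operatorname{artanh}(D_0^{1/2}).$$

For fixed $t>u$ the optimal length has order $n^{-\gamma}(\log n)^{1/2}$. Although $D_m\to0$ as $m\to\infty$, the smallest threshold that can be guaranteed in advance has order $1/\log n$.

*Example* 2: *Other Gibbs-type priors.* The law of the sample partition given $K_n=j$ is the same for all Gibbs-type priors with the same $\sigma$ (Gnedin & Pitman, 2005). In the identity

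$$E_Q|I|=\sum_j\mathrm{pr}_Q(K_n=j)\,E(|I|\mid K_n=j),$$

the conditional expectations may therefore be computed under any such prior with the same base measure. For $\sigma=1/2$ this includes the normalized inverse Gaussian process. Proposition 1 gives the optimal order of this weighted average of conditional lengths.

*Remark* 2. Our results concern orders of magnitude. The constants are not optimized, and the regime of fixed $\theta$ is not covered.

## 4. Illustrations

### 4·1. *Values of the exponent*

Table 1 reports $\min(1/2,\gamma)$, which does not depend on $\sigma$. In these cases the gain over the worst case increases with $\theta/n$.

Table 1. *Critical horizon and exponent of $1/n$ in the optimal length.*

| | $m^*/n$ | $t=2$ | $t=5$ | $t=10$ |
|---|---|---|---|---|
| Worst-case error | 1 | 0·333 | 0·167 | 0·091 |
| $\theta/n=1/4$ | 1·118 | 0·361 | 0·186 | 0·103 |
| $\theta/n=1$ | 1·414 | 0·419 | 0·232 | 0·134 |
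| $\theta/n=4$ | 2·236 | 0·500 | 0·333 | 0·213 |

The position of the transition has a simple explanation. The Good–Toulmin estimator of the discovery probability gives weight $r(-t)^{r-1}/n$ to each species seen $r$ times. In the Poisson approximation to $Q$, the expected number of such species has order $nr^{-1-\sigma}u^{-2r}$. The series for its variance therefore converges exactly when $t<u$. Proposition 1 shows that no honest procedure keeps the parametric rate at a larger fixed $t$.

### 4·2. *The tomato flower library*

For the expressed sequence tags analysed by Lijoi et al. (2007), $n=2586$ and $\theta=741$, so $m^*\approx2933$. Their second specification, with $\theta\approx1093$, gives $m^*\approx3085$. All the horizons that they tabulate satisfy $m\le2586$, and so lie in the range where honesty does not change the rate. With $\theta=741$, the exponent falls to 0·365 at $m=2n$ and to 0·189 at $m=5n$. These figures identify the asymptotic regime; they are not finite-sample lengths.

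## Appendix

### *Technical details*

*Notation.* The proofs use a Poisson sample size with mean $\lambda$ close to $n$, and working values of $(\sigma,\beta)$ close to the true ones. Given $(\sigma,\beta,\lambda)$, define $u,a,\rho$ by (3), and define $k$ with $\lambda$ in place of $n$. Put

$$\nu(dx)=\frac{\beta^{1-\sigma}}{\Gamma(1-\sigma)}x^{-\sigma}e^{-\beta x}dx,\qquad q_r=\int\frac{e^{-x}x^r}{r!}\,\nu(dx)\asymp(r+1)^{-\sigma}u^{-2r}.$$

Let $b(v)=(v-a)/(v+a)$ and $\phi(\zeta)=(\rho-\zeta)/(1-\rho\zeta)$. Then

$$u^2-a=u\rho<1,\qquad u^2+a=u/\rho,\qquad b(u^2-u\zeta)=\rho\,\phi(\zeta).\tag{A1}$$

In particular $b(u^2)=\rho^2$ and $b(u^2+u)=\rho$.

If $\iota=0$, let $\mu$ be the unit mass at $(n+m)/\lambda$. If $\iota=1$, let $\mu$ be $\lambda/n$ times Lebesgue measure on $[n/\lambda,(n+m)/\lambda]$. Set $w=\beta+(n+m)/\lambda$ and

$$f(x)=\int e^{-zx}\mu(dz),\qquad A_j=\int b(\beta+z)^j\mu(dz),\qquad S_l^2=\frac1\lambda\sum_{j=0}^l(j+1)^{1-\sigma}A_j^2\rho^{-2j}.$$

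Since $a<\beta+1/2$, the function $b(\beta+z)$ is bounded away from zero on the support of $\mu$. Also $A_j\asymp b(w)^j(j+1)^{-\iota}$. The definition of $k$ gives $k\asymp\log n$ and

$$\sum_{j\le k}(j+1)^\sigma\rho^{-2j}\asymp k^\sigma\rho^{-2k}\asymp\lambda,\qquad S_k\ge ck^{1/2-\sigma}A_k .\tag{A2}$$

At the true parameters with $\lambda=n$ we have $b(w)=\rho^{2\gamma}$. The sum in (4) is then comparable to its first term if $t\le u-\delta$, and to its last term if $t\ge u+\delta$. If $|t-u|\le1/\log n$, its exponential factors are bounded above and below. This proves (5), its analogue for $\iota=1$, and

$$R\asymp w^{2\sigma-3/2}S_k\quad(w\le Ck),\qquad R\asymp k^{\sigma-1}\quad(w\ge ck).\tag{A3}$$

Changing $\sigma$, $\beta$ and $\lambda/n$ by $O(1/\log n)$ changes $k$ by $O(1)$, and each term of $S_k^2$ by a bounded factor. Hence (A3) remains valid for such working values, with $R$ always evaluated at the true parameters.

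Finally, let $\ell_j(x)=e^{-ax}L_j(2ax)$, where $L_j$ is the Laguerre polynomial. We use the following standard facts: $|\ell_j|\le1$ on $[0,\infty)$; the $\ell_j$ are orthogonal with squared norm $1/(2a)$; the Laplace transform of $\ell_j$ is $b(v)^j/(v+a)$; and

$$2ax\,\ell_j=(2j+1)\ell_j-(j+1)\ell_{j+1}-j\ell_{j-1}.\tag{A4}$$

**Lemma A1.** *For every discrete $P$, the quantity $F(P)=\sum_ip_if(\lambda p_i)$ satisfies $E_P\{Z-F(P)\}^2\le C/n$.*

*Proof.* The indicators that distinct species are absent from $l$ draws are negatively correlated. Hence $\mathrm{var}(U_l)\le\sum p_i^2(1-p_i)^l\le1/l$ and $\mathrm{var}(K_l)\le E(K_l)\le l$. Moreover, $F(P)$ is obtained from $E_P(Z)$ by replacing each $(1-p)^l$ by $e^{-lp}$. The bias is controlled by $0\le e^{-lp}-(1-p)^l\le lp^2e^{-lp}\le\min(p,1/l)$. □

For a power series $h=\sum h_r\zeta^r$, put $\|h\|_s^2=\sum(r+1)^s|h_r|^2$ and $\Lambda h(\zeta)=h\{\phi(\zeta)\}/(1-\rho\zeta)$.

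**Lemma A2.** *For polynomials $h$ and $|s|\le2$, we have $\|\Lambda h\|_s\le C\|h\|_s$.*

*Proof.* The map $\phi$ is an involution of the unit circle, with $|\phi'|=(1-\rho^2)/|1-\rho\zeta|^2$ and $(1-\rho\zeta)\{1-\rho\phi(\zeta)\}=1-\rho^2$. Thus $(1-\rho^2)^{1/2}\Lambda$ is a unitary involution for $\|\cdot\|_0$, and so is self-adjoint. Since $\|h\|_2\asymp\|h\|_0+\|h'\|_0$, the chain rule gives the case $s=2$. Interpolation between weighted $\ell^2$ spaces (Stein & Weiss, 1958) gives $0\le s\le2$. Duality and self-adjointness give $-2\le s\le0$. □

**Lemma A3.** *For $w\ge a$, let $\Omega(v)=w^2v^2/(v+w)^4$, and let $g_{j,w}$ be the function on $[0,\infty)$ with Laplace transform $b(v)^j\Omega(v)$. Then*

$$|g_{j,w}(x)|\le Cw^{3/2-2\sigma}(j+w)^{\sigma-1/2}x^{-\sigma}.$$

*Proof.* Write $g=g_{j,w}$. The claim is a weighted geometric mean of the bounds

$$|g(x)|\le Cw^{3/2}(j+w)^{-1/2},\qquad|xg(x)|\le Cw^{-1/2}(j+w)^{1/2}.\tag{A5}$$

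We prove these by Fourier inversion on the line $v=iy$. The transform of $xg(x)$ is $-b^j(\Omega'+j\Omega b'/b)$. On this line,

$$|\Omega|\le\min(y^2/w^2,\,w^2/y^2),\qquad|\Omega'|\le6|\Omega|/|y|,\qquad b'/b=-2a/(a^2+y^2).$$

If $j<w$, integrating absolute values gives $|g|\le Cw$ and $|xg|\le C(1+j/w)$, which proves (A5).

Let $j\ge w$. Up to sign, $e^{ixy}b(iy)^j=e^{i\Phi(y)}$ with $\Phi(y)=xy-2j\arctan(y/a)$, and $|\Phi''(y)|\asymp j\min(|y|,|y|^{-3})$. Van der Corput's lemma (Stein, 1993, Ch. VIII, § 1) states that if $|\Phi''|\ge D$ on an interval, then on that interval

$$\Big|\int e^{i\Phi}h\Big|\le CD^{-1/2}\Big(\sup|h|+\int|h'|\Big).$$

Apply it on each interval $2^l\le\pm y\le2^{l+1}$, $l\in\mathbb Z$, with amplitudes $\Omega$ and $j\Omega b'/b$. Bound the remaining term by $\int|\Omega'|\le C$. This yields

$$|g|\le Cj^{-1/2}\sum_l\max(2^{-l/2},2^{3l/2})\min(4^l/w^2,\,w^2/4^l)\le Cj^{-1/2}w^{3/2},$$

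$$|xg|\le C+Cj^{1/2}\sum_l2^{-l/2}\min(4^l/w^2,\,w^2/4^l)\le Cj^{1/2}w^{-1/2}.\qquad\square$$

**Lemma A4.** *Let $G_\kappa$ be the gamma distribution with shape $\kappa\in(0,1]$ and unit rate. If $d$ is an integer and $1<1+s\le d/6$, there are polynomials $p^\pm$ of degree at most $2d$, continuous in $s$, with $p^-(x)\le e^{-sx}\le p^+(x)$ for $x\ge0$ and*

$$\int(p^+-p^-)\,dG_\kappa\le Cd^{\kappa-1/2}(1+s)^{1/2-2\kappa}\Big(\frac s{2+s}\Big)^{2d}.\tag{A6}$$

*Proof.* We first construct $p^-$, allowing $\kappa\in(0,2]$. Let $\pi_j$ be the orthonormal Laguerre polynomials for $G_\kappa$, with $\pi_j(0)>0$. Let $p^-$ be the polynomial of degree at most $2d-1$ that matches $e^{-sx}$ and its derivative at the $d$ zeros of $\pi_d$. The derivative of order $2d$ of $e^{-sx}$ is positive, so Hermite's remainder formula gives $p^-\le e^{-sx}$.

With $\vartheta=s/(1+s)$, put

$$E_j(s)=\int e^{-sx}\pi_j\,dG_\kappa=\{(\kappa)_j/j!\}^{1/2}\vartheta^j(1+s)^{-\kappa}.$$

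Let $\tilde E_j(s)$ be the $d$-point Gaussian quadrature approximation to this integral. The rule is exact up to degree $2d-1$, so $\int(e^{-sx}-p^-)\,dG_\kappa=E_0-\tilde E_0$.

By the three-term recurrence, both families solve

$$y_j'=r_{j+1}y_{j+1}-(2j+\kappa)y_j+r_jy_{j-1},\qquad r_j=\{j(j+\kappa-1)\}^{1/2}\qquad(0\le j<d),\tag{A7}$$

with initial vector $(1,0,\ldots,0)$. They differ in that $\tilde E_d=0$. These are the symmetrized equations of a linear birth and death process (Karlin & McGregor, 1958). The $d\times d$ matrix of the system is symmetric with nonnegative off-diagonal entries, so its exponential is symmetric and entrywise nonnegative. Variation of constants gives $0\le\tilde E_j\le E_j$ and

$$E_0(s)-\tilde E_0(s)=r_d\int_0^s\tilde E_{d-1}(s-z)E_d(z)\,dz.\tag{A8}$$

We next sharpen the bound on $\tilde E_{d-1}$. Let $l=\lfloor d/2\rfloor$, $D=1-\vartheta^{4(d-l)}$ and $h_j=(1-\vartheta^{4(d-j)})/D$, so that $h_l=1$ and $h_d=0$. The products $E_jh_j$ form a supersolution of (A7) for $l<j<d$ provided that

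$$h_j'\ge(j+\kappa)\vartheta(h_{j+1}-h_j)+j\vartheta^{-1}(h_{j-1}-h_j).$$

Since $\vartheta'=(1-\vartheta)^2$ and $D$ is decreasing in $s$, it suffices that

$$4(d-j)(1-\vartheta)^2/\vartheta\le j(1-\vartheta^4)(\vartheta^{-3}-\vartheta^{-1}).$$

This holds because $j\ge d-j$ and $1+\vartheta+\vartheta^2+\vartheta^3\ge4\vartheta^2$. The differences $E_jh_j-\tilde E_j$ vanish at $s=0$ and are nonnegative for $j=l$ and $j=d$. Variation of constants on the indices $l<j<d$ shows that they are all nonnegative. For $s\le d$ we have $D\ge3/4$, and hence $\tilde E_{d-1}(s)\le CE_{d-1}(s)/(1+s)$.

Insert this in (A8), and substitute $z=s(1+y)/2$. With $b=s/(2+s)$,

$$\begin{aligned}E_0-\tilde E_0&\le Cd^\kappa s\int_0^s\frac{\{z(s-z)\}^{d-1}}{\{(1+z)(1+s-z)\}^{d+\kappa}}\,dz\\
&\le Cd^\kappa(1+s)^{-2\kappa}b^{2d}\int_{-1}^1\frac{(1-y^2)^{d-1}}{(1-b^2y^2)^{d+\kappa}}\,dy .\end{aligned}$$

Now $1-b^2y^2\ge(1-y^2)^{b^2}$ and $1-b^2\ge1/(1+s)$. The last integrand is therefore at most $(1-y^2)^{d/(1+s)-3}$. As $d/(1+s)\ge6$, its integral is at most $C\{(1+s)/d\}^{1/2}$. Thus $\int(e^{-sx}-p^-)\,dG_\kappa$ is bounded by the right-hand side of (A6).

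For the majorant, let $p_z$ be the minorant of $e^{-zx}$ just constructed for shape $\kappa+1$, and put $p^+(x)=1-x\int_0^sp_z(x)\,dz$. Then

$$p^+(x)-e^{-sx}=x\int_0^s\{e^{-zx}-p_z(x)\}\,dz\ge0.$$

Let $\Theta(z)=(1+z)^{1/2-2\kappa}\{z/(2+z)\}^{2d}$. Since $x\,dG_\kappa=\kappa\,dG_{\kappa+1}$, the $G_\kappa$-integral of this difference is at most

$$Cd^{\kappa+1/2}\int_0^s\Theta(z)(1+z)^{-2}dz.$$

On $(0,s]$ we have $\Theta'/\Theta\ge3d/(1+z)^2$, so this is at most $Cd^{\kappa-1/2}\Theta(s)$. □

**Lemma A5.** *There are real sequences $(W_r^\pm)_{r\ge0}$ such that $f^\pm(x)=\sum_rW^\pm_re^{-x}x^r/r!$ satisfy $f^-\le f\le f^+$ on $[0,\infty)$, and*

$$\int(f^+-f^-)\,d\nu\le CR,\qquad\frac1\lambda\sum_r(r+1)(W_r^\pm)^2q_r\le CR^2,\qquad\frac1\lambda\sup_r\,(r+1)|W_r^\pm|\le CR .$$

*Proof.* Suppose first that $w\le w_1=ak/15$, and put

$$d=\lfloor k/2-5\log(2+w)/\log(1/\rho)\rfloor.$$

Then $2d/k\to1$. For $z$ in the support of $\mu$ let $v=\beta+z$, so that $v\asymp w$. Lemma A4 applies with $\kappa=1-\sigma$ and $s=(v-a)/a$. The functions $\psi^\pm_v(x)=e^{-ax}p^\pm(ax)$ satisfy $\psi_v^-\le e^{-vx}\le\psi_v^+$ and

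$$\int_0^\infty(\psi_v^+-\psi_v^-)x^{-\sigma}dx\le Ck^{1/2-\sigma}w^{2\sigma-3/2}b(v)^{2d}.\tag{A9}$$

Define $f^\pm(x)=e^{\beta x}\int\psi^\pm_{\beta+z}(x)\,\mu(dz)$. Since $b(v)^{2d-k}\le\exp\{Cw^{-1}\log(2+w)\}\le C$, the first inequality of the lemma follows from (A9), (A2) and (A3).

Fix either sign and expand $\psi_v=\sum_{j\le2d}c_j(v)\ell_j$. Comparing Laplace transforms shows that $g_{j,a}=(a/8)(\ell_j+\ell_{j+1}-\ell_{j+2}-\ell_{j+3})$. Hence

$$e_j:=c_j+c_{j+1}-c_{j+2}-c_{j+3}=16\int_0^\infty\psi_v\,g_{j,a}\,dx.$$

Write $\psi_v=e^{-vx}+(\psi_v-e^{-vx})$, and apply Lemma A3 and (A9) to the second part. For $j\le2d$ this gives

$$|e_j|\le Cb(v)^j\{1+w^{1/2}(2d-j+1)^{1/2}b(v)^{2d-j}\}\le Cw\,b(v)^j,$$

because $1-b(v)\asymp1/w$. For $j>2d$ we have $e_j=0$. The coefficient of $x^l$ in $1/\{(1+x)^2(1-x)\}$ is at most $l+1$ in absolute value. Therefore $|c_j(v)|\le\sum_l(l+1)|e_{j+l}|\le Cw^3b(v)^j$. Integrating with respect to $\mu$,

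$$f^\pm(x)=e^{\beta x}\sum_{j\le2d}\bar c_j\ell_j(x),\qquad|\bar c_j|\le Cw^3A_j .$$

The weight $W_r$ is the $r$th derivative of $e^xf^\pm(x)$ at zero. Taking the Laplace transform of this function at $1/\zeta$ and using (A1), we find

$$\sum_rW_r\zeta^r=\sum_{j\le2d}\bar c_j\frac{B(\zeta)^j}{1-u\rho\zeta},\qquad B(\zeta)=\frac{1-u\zeta/\rho}{1-u\rho\zeta}.\tag{A10}$$

Since $B(\zeta/u)=\phi(\zeta)/\rho$, we have $\sum_rW_ru^{-r}\zeta^r=\Lambda(\sum_j\bar c_j\rho^{-j}\zeta^j)$. Lemma A2 with $s=1-\sigma$ gives

$$\lambda^{-1}\sum_r(r+1)W_r^2q_r\le Cw^6S_{2d}^2 .$$

On the unit circle,

$$|B(e^{iy})|^2=\frac{\rho^{-4}(1-u\rho)^2+\rho^{-2}\,4u\rho\sin^2(y/2)}{(1-u\rho)^2+4u\rho\sin^2(y/2)},$$

which lies between $\rho^{-2}$ and $\rho^{-4}\{1-c\sin^2(y/2)\}$. Multiply (A10) by $\zeta$, differentiate, and apply Cauchy's formula on this circle. By the Cauchy–Schwarz inequality and (A2),

$$\frac{(r+1)|W_r|}\lambda\le\frac C\lambda\sum_{j\le2d}|\bar c_j|(j+1)^{1/2}\rho^{-2j}\le Cw^3S_{2d}.$$

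It remains to check that $w^3S_{2d}\le CR$. If $\iota=1$ or $b(w)<\rho^{1/2}$, then $w$ is bounded and $S_{2d}\le S_k$ suffices. Otherwise, shifting the index of summation gives

$$S_{2d}\le\{\rho/b(w)\}^{k-2d}S_k\le(2+w)^{-5}S_k,$$

and (A3) applies.

Finally let $w>w_1$, which forces $\iota=0$. Take $f^-=0$, and take for $f^+$ the majorant of $e^{-(w_1-\beta)x}$ constructed above. By (A3), the rates at $w$ and at $w_1$ are both of order $k^{\sigma-1}$. So is $\int e^{-(w_1-\beta)x}d\nu=(\beta/w_1)^{1-\sigma}$. All three inequalities follow. □

*Proof of Proposition* 2. Take $\lambda=n+n^{2/3}$, the true $\sigma$, and the working value $\beta=\theta/\lambda$. We first perturb $\nu$, and then turn the perturbation into a prior.

For a signed measure $\Delta$ put $\Delta_r=\int e^{-x}x^r\,\Delta(dx)/r!$. We construct $\Delta$ such that $\nu'=\nu+\Delta$ is a measure on $(0,\infty)$ with total mass and first moment at most $C$, and

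$$\nu'\ge\nu/2,\qquad\chi:=\lambda\sum_r\frac{\Delta_r^2}{(r+1)q_r}\le C\eta^2,\qquad\int f\,d\Delta\ge c\eta R.\tag{A11}$$

Note that $\chi\le C\lambda\|\sum_r\Delta_ru^r\zeta^r\|^2_{\sigma-1}$.

Suppose that $t\le\log n$. Let

$$\Delta(dx)=e^{-\beta x}\sum_{j\le k}\varepsilon_jg_{j,w}(x)\,dx,\qquad\varepsilon_j=\frac{\eta\,w^{2\sigma-3/2}(j+1)^{1-\sigma}A_j\rho^{-2j}}{\lambda S_k}.$$

By Lemma A3, the Cauchy–Schwarz inequality, the bound $w\le Ck$ and (A2),

$$\Big|\frac{d\Delta}{d\nu}\Big|\le C\eta\Big\{\frac1\lambda\sum_{j\le k}(j+1)^{1-\sigma}(j+w)^{2\sigma-1}\rho^{-2j}\Big\}^{1/2}\le C\eta .$$

This is at most $1/2$ for small $\eta$. Next, $\Omega(\beta+z)\ge c$ on the support of $\mu$, so

$$\int f\,d\Delta\ge c\sum_j\varepsilon_jA_j=c\eta w^{2\sigma-3/2}S_k\ge c\eta R.$$

By (A1),

$$\sum_r\Delta_ru^r\zeta^r=(1-\rho\zeta)\,\Omega(u^2-u\zeta)\,\Lambda\Big(\sum_j\varepsilon_j\rho^j\zeta^j\Big).$$

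The factor in front of $\Lambda$ is analytic and bounded by $Cw^{-2}$ on $|\zeta|\le u$. Its Taylor coefficients therefore have absolute sum at most $Cw^{-2}$. Multiplication by $\zeta$ is a contraction for $\|\cdot\|_{\sigma-1}$. Lemma A2 now gives

$$\chi\le C\lambda w^{-4}\sum_j(j+1)^{\sigma-1}\varepsilon_j^2\rho^{2j}=C\eta^2w^{4\sigma-7}\le C\eta^2 .$$

Suppose instead that $t>\log n$. Let $J=2k$, $\omega_j=\min\{1,(2-j/J)_+\}$ and $\Psi=2a\sum_j\omega_j\ell_j$. Then $|\Psi|\le4aJ$. By (A4), $x\Psi=\sum_j(s_j-s_{j-1})\ell_j$, where $s_j=(j+1)(\omega_j-\omega_{j+1})$ and $s_{-1}=0$. This sequence has total variation 4, so $|x\Psi|\le4$. Consequently $|\Psi(x)|\le Ck^{1-\sigma}x^{-\sigma}$. Put

$$\Delta(dx)=\eta k^{\sigma-1}\{\delta_{x_0}(dx)-e^{-\beta x}\Psi(x)\,dx\},$$

where $\delta_{x_0}$ is the unit mass at $x_0$. Then $\nu'\ge\nu/2$ for small $\eta$. When $x_0=0$,

$$\int e^{-zx}\Delta(dx)=\frac{\eta k^{\sigma-1}}J\sum_{i=J+1}^{2J}b(\beta+z)^i.$$

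Since $w\ge ck$, this gives $\int f\,d\Delta\ge c\eta k^{\sigma-1}$. By (A1) and Parseval's identity it also gives $\chi\le C\eta^2\lambda\rho^{4k}\le C\eta^2$. Both quantities are continuous in $x_0$, so (A11) holds for some $x_0\in(0,1]$.

We now define the priors. Let $\xi$ be a gamma variable with mean 1 and variance $\sigma/\theta$, with $\xi=1$ if $\sigma=0$. Given $\xi$, let $(x_i)$ be a Poisson process with intensity $\xi\lambda x^{-1}\nu(dx)$, and let $T=\sum x_i$. The masses $x_i/T$, with independent labels from the base measure, have law $Q$. For $\sigma>0$ this is Proposition 21 of Pitman & Yor (1997), after a change of scale. For $\sigma=0$ it is the gamma process construction of the Dirichlet process. Define $Q'$ in the same way from $\nu'$. It has infinitely many atoms because $\nu'\ge\nu/2$. Put $F=\int f\,d\nu$ and $F'=\int f\,d\nu'$. Then (iii) is part of (A11).

By the Cauchy–Schwarz inequality,

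$$\Big|\int d\Delta\Big|^2=\Big|\sum_r\Delta_r\Big|^2\le\frac\chi\lambda\sum_r(r+1)q_r\le\frac Cn.$$

The mean and variance formulae for Poisson sums therefore give, under $Q'$,

$$E(T/\lambda-1)^2\le C/n,\qquad E\Big\{\lambda^{-1}\sum x_if(x_i)-F'\Big\}^2\le C/n.$$

The function $xf(x)$ has Lipschitz constant at most the total mass of $\mu$. Hence $|F(P)-\lambda^{-1}\sum x_if(x_i)|\le C|T/\lambda-1|$. With Lemma A1 this proves (ii) for $Q'$. The case $\Delta=0$ proves it for $Q$.

For (i), attach to each $x_i$ an independent Poisson count with mean $x_i$, and let $M_r$ be the number of counts equal to $r$. Given $\xi$, the $M_r$ $(r\ge1)$ are independent Poisson variables. Their means are $\xi\lambda q_{r-1}/r$ under $Q$ and $\xi\lambda(q_{r-1}+\Delta_{r-1})/r$ under $Q'$. The Kullback–Leibler divergence of a Poisson law with mean $y'$ from one with mean $y$ is at most $(y'-y)^2/y$. The divergence between the two laws of $(M_r)$ is thus at most $E(\xi)\chi$. By Pinsker's inequality their total variation distance is at most $C\eta$.

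Under either prior the total count $N$ satisfies $E(N-\lambda)^2\le Cn$, so $\mathrm{pr}(N<n)\le Cn^{-1/3}$. List the $N$ individuals in uniformly random order, and append further draws from $P$ if $N<n$. Given $P$, the first $n$ individuals are independent draws from $P$. On $\{N\ge n\}$, their conditional law given $(M_r)$ is the same under both priors. This proves (i). □

*Proof of Proposition* 1: *lower bound.* An honest interval has coverage at least $1-\alpha$ under every prior. Let $\epsilon=(1-2\alpha)/4$, and fix $\eta$ so that the distance in Proposition 2(i) is at most $\epsilon$ for large $n$. Write $D=F'-F$.

Suppose that $R\ge C_0n^{-1/2}$, with $C_0$ a sufficiently large constant. By (ii), (iii) and Chebyshev's inequality, $I$ contains a point below $F+D/3$ with $Q$-probability at least $1-\alpha-\epsilon$. Likewise it contains a point above $F'-D/3$ with $Q'$-probability at least $1-\alpha-\epsilon$, and hence with $Q$-probability at least $1-\alpha-2\epsilon$. Thus $\mathrm{pr}_Q(|I|\ge D/3)\ge\epsilon$, and $E_Q|I|\ge cR$.

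If $R<C_0n^{-1/2}$, then $t\le u+\delta$ by (5) and its analogue, and it suffices to prove that $E_Q|I|\ge cn^{-1/2}$.

For $\iota=0$, the law of $Z$ given $n+m$ observations is beta with both parameters of order $n$. Its density is at most $Cn^{1/2}$, so $1-\alpha\le Cn^{1/2}E_Q|I|$.

For $\iota=1$, condition on the basic sample. Using independent uniform variables $\xi_l$ $(n\le l<n+m)$, let draw $l+1$ be a discovery when $\xi_l\le(\theta+\sigma K_l)/(\theta+l)$. These thresholds lie in an interval $[c,1-c]$ and are nondecreasing in $K_l$. Condition also on the set $\mathcal B=\{l:\xi_l\notin[c,1-c]\}$ and on the $\xi_l$ with $l\notin\mathcal B$. Then $\{l:\xi_l<c\}$ is a uniform random subset of $\mathcal B$, and $K_{n+m}$ is strictly increasing in this subset with respect to inclusion. By Sperner's theorem, each value of $K_{n+m}$ has conditional probability at most $C(1+\#\mathcal B)^{-1/2}$. The expectation of this bound is at most $Cn^{-1/2}$. Hence $1-\alpha\le Cn^{-1/2}(nE_Q|I|+1)$, as required. □

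*Proof of Proposition* 1: *upper bound.* Reserve the first $n_0=\lfloor n^{9/10}\rfloor$ observations as a pilot sample. Let $\lambda=n-2n_0$, and draw an independent Poisson variable $N$ with mean $\lambda$. If $N>n-n_0$, which has probability $O(n^{-4/5})$, report the whole range of $Z$, namely $[0,1]$ or $[0,t]$. Otherwise use the next $N$ observations. Since $R\ge cn^{-1/2}$, the exceptional event harms neither coverage nor the order of the expected length. We may therefore analyse the procedure as if all $N$ observations were available. The species counts are then independent Poisson variables with means $\lambda p_i$. Let $M_r$ be the number of counts equal to $r$.

For given working values $(\sigma',\beta')$, take $W^\pm$ from Lemma A5 and define

$$Y^\pm=\frac1\lambda\sum_{r\ge1}rW^\pm_{r-1}M_r,\qquad V^\pm=\frac1{\lambda^2}\sum_{r\ge1}(rW^\pm_{r-1})^2M_r,\qquad H^\pm=\frac1\lambda\sup_{r\ge1}r|W^\pm_{r-1}|.$$

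Let $I$ be the intersection of the range of $Z$ with the possibly empty interval

$$\big[\,Y^--C_1\{(V^-)^{1/2}+H^-+n^{-1/2}\},\ \ Y^++C_1\{(V^+)^{1/2}+H^++n^{-1/2}\}\,\big].$$

For every $P$ we have $E_P(Y^\pm)=\sum p_if^\pm(\lambda p_i)$, and so

$$E_P(Y^-)\le F(P)\le E_P(Y^+).$$

Fix a sign and let $v=E_P(V)$. Independence gives $\mathrm{var}(Y)\le v$ and $\mathrm{var}(V)\le H^2v$. With probability at least $1-2\epsilon$, therefore, $|Y-E_PY|\le(v/\epsilon)^{1/2}$ and $v\le V+H(v/\epsilon)^{1/2}$. Together these imply

$$|Y-E_PY|\le(V/\epsilon)^{1/2}+H/\epsilon.$$

Take $\epsilon=\alpha/5$ and apply Lemma A1. It follows that $I$ is honest for a suitable constant $C_1$, whatever the working values. It remains honest if they are chosen from the pilot sample.

We turn to the length. The beta law of the mass of the first species gives, for any function $h\ge0$ and the true $(\sigma,\beta)$,

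$$E_Q\sum_ip_ih(\lambda p_i)\le C\int_0^\infty h(x)x^{-\sigma}e^{-\beta x}dx.\tag{A12}$$

Put $\epsilon_n=1/\log n$, and suppose that the working values are nonrandom and satisfy

$$0\le\sigma'-\sigma\le3\epsilon_n,\qquad\epsilon_n\le\beta-\beta'\le4\epsilon_n.\tag{A13}$$

Then $x^{\sigma'-\sigma}e^{-(\beta-\beta')x}\le C$. The right-hand side of (A12) is thus at most $C\int h\,d\nu$, with $\nu$ formed from the working values. Lemma A5 yields $E_Q\{E_P(Y^+)-E_P(Y^-)\}\le CR$, $E_Q(V^\pm)\le CR^2$ and $H^\pm\le CR$. Since $E_Q|Y^\pm-E_PY^\pm|\le\{E_Q(V^\pm)\}^{1/2}$, we obtain $E_Q|I|\le CR$.

It remains to choose the working values. For $r=2,3$, let $\hat\varpi_r$ be the proportion of $r$-subsets of the pilot sample that consist of a single species. By (1), its mean under $Q$ is $\varpi_r=(1-\sigma)_{r-1}/(\theta+1)_{r-1}$. Again by (1), two disjoint subsets both have this property with probability $\varpi_r^2\{1+O(1/n)\}$. For two subsets sharing $i\ge1$ elements the probability is $\varpi_{2r-i}\le Cn^{i-1}\varpi_r^2$, and such pairs form a proportion $O(n_0^{-i})$ of all pairs. Hence $\mathrm{var}_Q(\hat\varpi_r/\varpi_r)\le Cn^{-7/10}$.

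Define

$$\hat\beta=\{n(\hat\varpi_3/\hat\varpi_2-\hat\varpi_2)\}^{-1},\qquad\hat\sigma=1-n\hat\beta\hat\varpi_2.$$

Project this pair on to the rectangle in (2), using an arbitrary point of the rectangle if it is undefined. With $\varpi_r$ in place of $\hat\varpi_r$, these formulae return the true parameters up to $O(1/n)$. By Chebyshev's inequality, both estimates are within $\epsilon_n$ of the truth outside an event of probability $O\{n^{-7/10}(\log n)^2\}=o(R)$.

Let $\sigma'$ be $\hat\sigma+\epsilon_n$ rounded up to a multiple of $\epsilon_n$. Let $\beta'$ be $\hat\beta-2\epsilon_n$ rounded down to a multiple of $\epsilon_n$. Outside the exceptional event, $(\sigma',\beta')$ is one of at most 16 grid points satisfying (A13). The length of the selected interval is then at most the sum of the lengths at these fixed points. On the exceptional event it is at most $C$. Hence $E_Q|I|\le CR$. □

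*Proof of Corollary* 1. Here $n^{1/2}R\to\infty$. Apply Proposition 2 with $\eta=(n^{1/2}R)^{-1/2}$. The distance in (i) tends to zero, while $n^{1/2}(F'-F)\to\infty$. By (ii), under $Q$ the posterior mean and any fixed posterior quantile of $Z$ equal $F+O_p(n^{-1/2})$. Thus $J_n$ lies below $(F+F')/2$ with probability tending to one under $Q$, and by (i) also under $Q'$. Under $Q'$, however, $Z$ exceeds $(F+F')/2$ with probability tending to one. □

*Proof of Corollary* 2. For $m>n\log n$, apply Proposition 2 with $\eta$ so small that the distance in (i) is at most $\epsilon/2$. If $c_\epsilon$ is small and $n$ is large, then (ii) and (iii) give $\mathrm{pr}_{Q'}(U_{n+m}\le\tau)\le\epsilon/2$, uniformly in $m$. As $U_l$ is nonincreasing in $l$, a valid rule has $\mathrm{pr}_{Q'}(M\le m)\le\alpha+\epsilon/2$. Hence $\mathrm{pr}_Q(M\le m)\le\alpha+\epsilon$, and we let $m\to\infty$.

For the converse, let $m=\lceil n\log n\rceil$. Take the interval $I$ of Proposition 1, with $\min(\alpha,\epsilon/2)$ in place of $\alpha$. Put $M=m$ if $I\subset[0,\tau]$, and $M=\infty$ otherwise. This rule is valid. When $I$ covers $U_{n+m}$, its upper endpoint is at most $U_{n+m}+|I|$. By (A12) and Proposition 1, this sum has $Q$-expectation $O\{(\log n)^{\sigma-1}\}$. Markov's inequality completes the proof. □
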